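# A Linear Lower Bound for the Mizuno-Todd-Ye Infeasible-Interior-Point Method with the $l_1$-Norm Wide Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Yin gave the iteration bound $O(n\log\varepsilon^{-1})$ for a predictor-corrector infeasible-interior-point method in the $l_1$-norm wide neighborhood. We prove that the factor $n$ cannot be lowered for this method. Fix any admissible neighborhood parameters and any $\varepsilon\in(0,1)$. For every large $n$ we construct a strictly feasible linear program with $n$ variables and real data on which the method needs $\Omega(n)$ iterations. The method is run in exact arithmetic, with its own starting rule and its largest-step rules. From a feasible point of its neighborhood, the same method needs only $O(\sqrt n)$ iterations.

**Mathematics Subject Classification:** 90C05, 90C51

**Keywords:** Linear programming, Infeasible-interior-point methods, $l_1$-norm neighborhood, Lower bound

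## 1 Introduction

The predictor-corrector method of Mizuno, Todd and Ye [1] reduces the duality gap of a linear program (LP) by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations, given a well-centered feasible point. Infeasible-interior-point methods dispense with that point. Kojima, Megiddo and Mizuno [2] proved global convergence of such a method, and Mizuno [3] and Roos [4] obtained bounds linear in $n$. The factor $\sqrt n$ can be recovered by passing to a self-dual embedding [5].

Ai and Zhang [6] reached the $\sqrt n$ bound in a wide neighborhood by treating the positive and negative parts of the Newton right-hand side separately. Yang, Zhang, Liu and Pei [7] gave a wide-neighborhood infeasible method of Mizuno-Todd-Ye type. Yang and Yin [8] combined an Ai-Zhang predictor with a gap-preserving corrector in the $l_1$-norm neighborhood, and obtained the bound $O(n\log\varepsilon^{-1})$.

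The lower bounds known to us do not decide whether this factor $n$ is needed. Todd and Ye [9] showed that long-step methods can require $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Redundant Klee-Minty cubes force nearly $\sqrt n$ iterations [10]. The exponential bound of [11] concerns an enormous reduction of the gap. The closest work is that of Gu and Roos [12], who showed that the parameter governing the analysis in [4] can be as large as its upper bound, up to a constant. That parameter is a maximum along a path. It does not show that a method with adaptive step sizes takes many short steps.

In this paper we show that the algorithm of [8] can take $\Omega(n)$ consecutive predictor steps of size $O(1/n)$, while the gap and the residuals stay above any prescribed fraction of their initial values (Theorem 4.1). From a feasible start it takes $O(\sqrt n\log\varepsilon^{-1})$ iterations (Theorem 4.2). So the extra factor $\sqrt n$ charged for infeasibility is a real cost of this algorithm. The example exploits its corrector, which weights the positive part by a factor of order $n$ and takes the largest admissible step. Each corrector removes the obstacle that stopped the last predictor and creates the next one.

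We use the following notation. The vector of ones is $e$, and products, powers and quotients of vectors are componentwise. We write $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. All constants in $O(\cdot)$ and $\asymp$ depend only on the neighborhood parameters $\tau,\beta$.

## 2 Preliminary Discussions and Algorithm

### 2.1 Preliminary discussions

Consider the pair
$$\min\{c^Tx:Ax=b,\ x\ge0\},\qquad \max\{b^Ty:A^Ty+s=c,\ s\ge0\},$$
where $A$ has $n$ columns and full row rank. Fix $0<\tau\le\frac14$ and $0<\beta\le\frac12$. For $x,s>0$ put
$$\mu=\frac{x^Ts}{n},\qquad \psi^\pm=(\tau\mu e-xs)^\pm,\qquad \delta_i=1-\frac{x_is_i}{\tau\mu}.$$
We call $\delta_i$ the *deficit* of variable $i$ and $\sum_i\delta_i^+$ the *total deficit*. The neighborhood $\mathcal N_1(\tau,\beta)$ consists of the points, feasible or not, with $x,s>0$ and total deficit at most $\beta$.

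### 2.2 Search directions and step sizes

The predictor direction solves
$$A\Delta x_a=b-Ax,\quad A^T\Delta y_a+\Delta s_a=c-A^Ty-s,\quad s\Delta x_a+x\Delta s_a=\psi^-+\sqrt n\,\psi^+.\tag{1}$$
Let $\mu(t)$ be the value of $\mu$ after a step of size $t$. Let $\alpha^{\rm gap}$ minimize $\mu(t)$ on $[0,1]$, and let $\alpha^{\rm safe}$ be the largest $t\in[0,1]$ with $\mu(t)\ge(1-t)\mu$. This is the form of the safeguard used in the proof of [8, Lemma 3.14]. Its weaker cumulative form gives the same run on our examples.

The corrector direction solves
$$A\Delta x_c=0,\quad A^T\Delta y_c+\Delta s_c=0,\quad s\Delta x_c+x\Delta s_c=\psi^-+\rho\psi^+,\qquad \rho=\frac{\|\psi^-\|_1}{\|\psi^+\|_1}.\tag{2}$$
A step along it leaves $\mu$ unchanged.

### 2.3 Algorithmic framework

**Algorithm 1** ([8]). Start in $\mathcal N_1(\tau,\beta/2)$, and repeat the following until $\mu_k\le\varepsilon\mu_0$.

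- *Predictor.* Move along (1) by the largest $\alpha_k\le\min\{\alpha^{\rm gap},\alpha^{\rm safe}\}$ that gives a point of $\mathcal N_1(\tau,\beta)$.
- *Corrector.* If that point is outside $\mathcal N_1(\tau,\beta/2)$, move along (2) by the largest $\gamma_k$ that gives a point of $\mathcal N_1(\tau,\beta/2)$.

The starting rule of [8] is
$$x^0=s^0=(\|x^*\|+\|s^*\|)\,e,\tag{3}$$
where $(x^*,s^*)$ is an optimal pair. We take $y^0=0$. After $k$ iterations both residuals equal $\nu_k=\prod_{i<k}(1-\alpha_i)$ times their initial values. Our results hold whether or not $\gamma_k$ is restricted to $[0,1]$.

**Lemma 2.1.** *In every predictor, $\alpha^{\rm gap}=1$ and*
$$e^T(\psi^-+\sqrt n\psi^+)=-(1-\tau)n\mu+(\sqrt n-1)e^T\psi^+\le-\tfrac{11}{16}n\mu,\qquad \|(\Delta x_a\Delta s_a)^+\|_1\le\tfrac5{16}n\mu.\tag{4}$$
*In every corrector the step $1/\rho$ is admissible.*

*Proof.* The first bound follows from $e^T\psi^+\le\beta\tau\mu/2$. For the second, apply $ab\le(a+b)^2/4$ to the last equation of (1), and use $\|(xs)^{-1/2}\psi^-\|^2\le n\mu$ and $\|(xs)^{-1/2}\psi^+\|^2\le\mu/4$. Together the bounds give $\mu'(t)<0$ on $[0,1]$.

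In the corrector, $\rho\ge(1-\tau)n/(\beta\tau)$, and the step $1/\rho$ makes every linearized product at least $\tau\mu$. Since $\Delta x_c^T\Delta s_c=0$, the negative second-order terms have $l_1$-norm at most
$$\frac14\Big(\frac{n\mu}{\rho^2}+\frac{\beta^2\tau\mu}{1-\beta}\Big)\le\frac{\beta\tau\mu}2 .$$
All products stay positive along this step, so $x$ and $s$ stay positive. ∎

### 2.4 The family of examples

We choose a large multiple $m$ of 16, depending only on $\tau,\beta$. We then choose $\eta>0$ small, and finally $n$ large. Put
$$\sigma=\frac{2\beta}{3m},\quad K=\lfloor\eta^5n\rfloor,\quad \alpha=\frac1{\eta^4n},\quad \rho=1+\frac{(1-\tau)n}{\beta\tau},\quad R=\frac{\tau\rho}2\asymp n.$$
This $\rho$ is the value in (2) when the total deficit is $\beta$. The intended step sizes are
$$\alpha_0=\eta^2,\quad\gamma_0=1-\eta,\qquad \alpha_k=\alpha,\quad\gamma_k=\tfrac12\quad(k\ge1).$$
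They fix all $\nu_k$. Note that $K\alpha\le\eta$.

The *times* are $0,\bar0,1,\bar1,\dots,K,\bar K$. Time $k$ is the $k$-th iterate, with parameters $(\nu,\mu)=(\nu_k,\mu_k)$. Time $\bar k$ is the predicted point, with parameters $(\nu_{k+1},\mu_{k+1})$. A bar marks values at a predicted point, and $\Delta$ denotes the change over one step.

There are three kinds of variables.

- There is one *hub* $x_0$.
- There are $K+1$ *blocks* $x_{[j]}\in\mathbb R^m$. The indices of a block are split into sets $I_+,I_-,I_0$ of sizes $m/4,m/4,m/2$. We write $I=I_+\cup I_-$, and $1_\pm$ for the indicator vector of $I_\pm$.
- The other variables are *singles*. One is denoted by $x_\diamond$, and the rest are *fillers*.

The matrix $A$ has one row $x_i+g_ix_0$ for each single, and two rows for each block:
$$e^Tx_{[j]}+m\kappa_jx_0+f_{j+1}^Tx_{[j+1]}/R,\qquad d_j^Tx_{[j]}+\pi_jx_0+h_{j+1}^Tx_{[j+1]}/R.$$
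Here $d_j=1_+-\lambda_j1_-$, and the last terms are absent for $j=K+1$. The matrix is block triangular outside the hub column and has full row rank. Let $x^*$ be the unit vector of the hub, and set $b=Ax^*$ and $c=0$. Then $(x^*,0)$ is an optimal pair, and (3) gives $x^0=s^0=e$.

Algorithm 1 is invariant under positive column scalings. We may therefore work with the start
$$s^0_{[1]}=\ell,\qquad s^0_\diamond=\ell_\diamond,\qquad s_i^0=1\ \text{otherwise},\qquad x^0=(s^0)^{-1},$$
and rescale at the end, which leaves the hub unchanged. We use $\theta_j=d_j^Tx^0_{[j]}$ as a parameter in place of $\lambda_j$.

A point has $\nu$ times the initial residuals, for some $y$, exactly when there are numbers $y_j,z_j$ such that
$$e^Tx_{[j]}=\nu e^Tx^0_{[j]}+m\kappa_j(1-x_0)+p_{j1},\tag{5}$$
$$d_j^Tx_{[j]}=\nu\theta_j+\pi_j(1-x_0)+p_{j2},\tag{6}$$
$$s_{[j]}=\nu s^0_{[j]}+y_je+z_jd_j+r_j,\tag{7}$$
$$x_i=\nu x_i^0+g_i(1-x_0)\quad\text{for each single},\tag{8}$$
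$$s_0=\nu+\sum_j(m\kappa_jy_j+\pi_jz_j)+\sum_{\rm singles}g_i(s_i-\nu s_i^0).\tag{9}$$
Here $p_{K+1}=0$, $r_1=0$, and otherwise
$$p_j=-(f_{j+1},h_{j+1})^T(x_{[j+1]}-\nu e)/R,\qquad r_j=(y_{j-1}f_j+z_{j-1}h_j)/R.\tag{10}$$
The remaining Newton equations are
$$s\Delta x+x\Delta s=\alpha_k(\psi^-+\sqrt n\,\psi^+)\quad\text{from }k\text{ to }\bar k,\tag{11}$$
$$\bar s\Delta x+\bar x\Delta s=\gamma_k(\bar\psi^-+\rho\bar\psi^+)\quad\text{from }\bar k\text{ to }k+1.\tag{12}$$

The mechanism is as follows. At time $k$, the variables of block $k$ indexed by $I$ have size $1/n$. By (6) they must move in proportion to $\nu$, so the predictor is short. Meanwhile the large multipliers of block $k$ give every variable of block $k+1$ a positive deficit. The next corrector restores block $k$ and drives half of block $k+1$ down to size $1/n$.

## 3 Analysis of the Example

We first solve a limit system that describes the run as $\eta\to0$. We then construct a trial run and make it exact by Brouwer's theorem.

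### 3.1 Technical lemmas

The unknown vector $\zeta$ of the limit system consists of $\ell,U,\ell_\diamond,\hat\kappa$ and, for $1\le k\le K$, of
$$Y_{k+1},\ v_k\in\mathbb R,\qquad \omega_k\in\mathbb R^I,\qquad u_{k+1},\ q_{k+1}\in\mathbb R^m.$$

The vectors $u_j,q_j$ have a restricted form. Put $\Omega_2=1/\tau$ and $\varsigma_2=\sigma/(\Omega_2-1)$. For $j\ge3$ put $\Omega_j=1$ and $\varsigma_j=\sqrt\sigma$. Split each of $I_+,I_-,I_0$ into pairs. In each set give half the pairs the offset $o=\frac23\varsigma_j$ and the others $o=-\frac23\varsigma_j$. On a pair,
$$u_j=(o+t,\ o-t),\qquad q_j=(w,\,-w),$$
with two unknowns $t,w$. Thus $u_j$ and $q_j$ sum to zero on each of the three sets. Define, componentwise,
$$D_j(u,q)=1-(1+u)(1-\Omega_ju)\Big(1-\frac{q^2}{(1+u)^2}\Big),\qquad \Gamma(t)=1-\frac{1-t^2}{\tau}.$$

For block 1, choose $\lambda$ so that $\hat d_1=1_+-\lambda1_-$ is orthogonal to $\ell^{-1}$. Let $(\hat x,\hat s)$ be the unique solution of
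$$\hat s=2\ell-\ell^2\hat x,\quad e^T\hat x=m,\quad \hat d_1^T\hat x=0,\quad \hat s-\ell\in{\rm span}(e,\hat d_1).\tag{13}$$
Let $\xi_1\in\mathbb R^I$ equal $2\lambda/(1+\lambda)$ on $I_+$ and $2/(1+\lambda)$ on $I_-$. Put
$$L=e^T\ell^{-1}/m,\qquad V_1=L+(1-L)/U,\qquad Y_1=SV_1,$$
where $S$ is a constant chosen below. For $j\ge2$ put $\hat d_j=d:=1_+-1_-$, $\xi_j=e$ and $V_j=1$.

The limit system $F^0(\zeta)=0$ consists of
$$\tau/\hat x-\hat s=\tfrac12\tau Se,\tag{S1}$$
$$\Gamma(U)+\Gamma(\ell_\diamond-1)+e^T(e-\hat x\hat s/\tau)=\beta,\tag{S2}$$
$$\frac{U\,\Gamma(U)}{1-U}=(1-1/\ell_\diamond)\Gamma(\ell_\diamond-1)+\tfrac12mS(1-L),\tag{S3}$$
$$\hat\kappa(1+\tau-\hat\kappa U)=0,\tag{S4}$$
and, for $1\le k\le K$ and $j=k+1$,
$$D_j(u_j,q_j)=Y_j(e+u_j+q_j),\tag{L1}$$
$$1-\omega_{ki}(1-v_k^2\hat d_{ki}^2)=Y_k\xi_{ki}(1+v_k\hat d_{ki})\qquad(i\in I),\tag{L2}$$
$$e^TD_j(u_j,q_j)+\sum_{i\in I}\big[1-\omega_{ki}(1-v_k^2\hat d_{ki}^2)\big]=\beta,\tag{L3}$$
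$$e^TD_j(u_j,0)^++\sum_{i\in I}(1-\omega_{ki})=\beta/2.\tag{L4}$$

**Lemma 3.1.** *For large $m$ there are $S>0$ and a solution $\zeta^*$, whose entries come from a finite set independent of $K$, with the following properties.*

1. *All $Y_k$ equal $\sigma$. Also $0<U<1<\ell_\diamond<2$, $\ell=le$ with $1<l<2$, and $\hat\kappa,\Gamma(U),\Gamma(\ell_\diamond-1)>0$.*
2. *We have $0<\omega_{ki}<1$, $v_k>0$, $q_{ji}\ne0$ and $D_j(u_{ji},0)\ne0$. The numbers $v_k$, $\Omega_j|u_{ji}|$ and $|q_{ji}|$ are less than $1/4$.*
3. *The Jacobian $J$ of $F^0$ at $\zeta^*$ satisfies $\|J^{-1}\|_\infty=O(1)$.*

*Proof.* Set $Y_k=\sigma$, $\hat d_1=d$ and $\xi_1=e$. We first solve (L1)–(L4). Note that $\sigma\to0$ as $m\to\infty$.

On one pair substitute $t=\varsigma_j\hat t$ and $w=\sqrt\sigma\,\hat w$, and divide (L1) by $\sigma$. The two equations are smooth in $(\hat t,\hat w,\sqrt\sigma)$. At $\sigma=0$ they read
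$$\varphi(\hat o\pm\hat t)+\hat w^2=1,\qquad \hat o=o/\varsigma_j,$$
where $\varphi(a)=a$ for $j=2$ and $\varphi(a)=a^2$ for $j\ge3$. At the solution $\hat t=0$, $\hat w=\sqrt{1-\varphi(\hat o)}$, the Jacobian determinant is $4\varphi'(\hat o)\hat w\ne0$. The implicit function theorem gives a nondegenerate solution for small $\sigma$. It satisfies
$$e^TD_j(u_j,0)^+=(c_j+o(1))m\sigma,\qquad c_2=\tfrac13,\quad c_j=\tfrac49\ \ (j\ge3).$$

Equation (L2) gives
$$1-\omega_{ki}=\frac{\sigma(1\pm v_k)-v_k^2}{1-v_k^2},\qquad \sum_{i\in I}(1-\omega_{ki})=\frac m2\cdot\frac{\sigma-v_k^2}{1-v_k^2}.\tag{14}$$
Since $\beta/2=\frac34m\sigma$, equation (L4) has a root $v_k>0$ with $v_k^2=(2c_j-\frac12+o(1))\sigma$. This proves property 2. Subtracting all equations (L1) and (L2) from (L3) leaves
$$mY_{k+1}+\tfrac m2Y_k=\beta,\tag{15}$$
which holds for $Y_k=Y_{k+1}=\sigma$.

Now let $S\in[\sigma/2,\sigma]$, and define $l\in(1,2)$ by $\Gamma(l-1)=S/2$. Then $\ell=le$ gives $\lambda=1$ and $\hat x=e$, and it solves (S1). Equation (S2) becomes
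$$\Gamma(U)+\Gamma(\ell_\diamond-1)=\beta-mS/2\ge2\beta/3.$$
Let $\Gamma(U)$ increase from $0$ to $\beta-mS/2$. Since $U\ge\sqrt3/2$, the left side of (S3) increases from zero and is at least $6\Gamma(U)$. The right side decreases and stays in $(0,\beta/2]$. So there is a unique root, which is interior and continuous in $S$. Since $1\le V_1\le2$, we can choose $S$ with $SV_1=\sigma$. Finally put $\hat\kappa=(1+\tau)/U$.

To prove property 3, we solve the linearized system in order. Differentiate (13) in a direction $\dot\ell$ that is parallel to $e$, parallel to $d$, or orthogonal to both. The derivative of $\hat x$ is, respectively, $0$, $-\dot\ell/l$ or $(1-2l)\dot\ell/l^2$. So the derivative of the left side of (S1) has the eigenvalues
$$2(l-1),\qquad \frac{\tau S}{2l},\qquad \frac{\tau(2l-1)}{l^2}-1.$$
None is zero, so (S1) determines the variation of $\ell$.

The Jacobian of (S2) and (S3) in $(U,\ell_\diamond)$ has sign pattern $\left(\begin{smallmatrix}+&+\\+&-\end{smallmatrix}\right)$ and is nonsingular. Next, (S4) determines the variation of $\hat\kappa$. Equation (15) determines those of $Y_2,Y_3,\dots$ by a recursion with factor $-\frac12$, so they are bounded independently of $K$. Then (L1) determines those of $u_j,q_j$. Finally (L2) and (L4) determine those of $\omega_k,v_k$, because the sum in (14) has nonzero derivative in $v_k$. ∎

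From now on $m$ is fixed and $\|\zeta-\zeta^*\|_\infty\le\sqrt\eta$. Set
$$\kappa_1=\frac{1-L}U,\qquad \kappa_j=\eta^2\hat\kappa\ \ (j\ge2),\qquad g_\diamond=\frac{1-1/\ell_\diamond}U,\qquad g_i=\frac1n\ \text{ for fillers}.$$
Let $W_j=1$ before time $j$, and let $W_j=1+n2^{j-k}$ at times $k,\bar k$ with $k\ge j$. At every time, $\sum_jW_j=O(n)$.

We decouple the blocks by treating their interactions as given. An *environment* $\mathcal E$ is a choice of the following numbers:

- $\mu_1\in[1-\eta^2,1]$, and ratios $\mu_{k+1}/\mu_k\in[1-\alpha,1-\alpha/2]$ for $1\le k\le K$;
- $\theta_j,\pi_j\in[-\eta^3,\eta^3]$;
- a value $x_0\in[0,\eta\alpha]$ at each time from $1$ on;
- vectors $p_j$ ($j\le K$) with $\|p_j\|\le\alpha$, at each time from $\bar0$ on;
- vectors $r_j$ ($j\ge2$) with $\|r_j\|\le\alpha W_j$, at each time from $\bar0$ on except $j-1$ and $\overline{j-1}$.

The environments form a compact convex set. Until Lemma 3.6, deficits and $\psi^\pm$ are computed from these $\mu_k$, with $\mu_0=1$. Both $\mu$ and $\nu$ are always $1-O(\eta)$. At time $\bar0$ we set $x_0=1-U$.

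A *free step* of a block solves (11) or (12) together with (5)–(7) at the new time. From a positive point this is a Newton system with the two independent rows $e,d_j$, so it has a unique solution. A free step of a single uses (8) instead. The next lemma controls long sequences of free steps.

**Lemma 3.2.** *Let $\epsilon\in\{\eta,\sqrt\eta\}$ and $H\ge\alpha$. Suppose that at a time $k_0\ge1$ a block satisfies (5)–(7), or a single satisfies (8), with*
$$x_i\asymp1,\qquad E_i:=-\delta_i=H(1+O(\epsilon)).$$
*For a block, suppose also that $s^0_{[j]}$ is within $O(\epsilon)$ of a multiple of $e$, and that $W_j=O(1+H2^{k_0-k})$ at the times considered. Then free steps give, at times $k$ and $\bar k$,*
$$x_i=x_i^{k_0}(1+O(\epsilon)),\qquad E_i\asymp\alpha+H2^{k_0-k}.$$
*Each predictor changes $x_i$ and $s_i$ by a relative amount $O(\alpha)$.*

*Proof.* Write $\gamma\in\{\alpha,\frac12\}$ for the size of a step. Define a reference value $G$, initially $H$, by
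$$1+G^{\rm new}=(\mu/\mu^{\rm new})\,(1+(1-\gamma)G).$$
A corrector halves $G$. A predictor multiplies it by a number in $[1-\alpha,1]$ and adds a number in $[\alpha/2,2\alpha]$. Hence $G\asymp\alpha+H2^{k_0-k}$. It follows that $T=G/(1+G)^2\le\min\{G,1/G\}$ has sum $O(1)$ over all steps.

Let $Z$ be the largest value so far of $|E_i/G-1|$ and $|x_i/x_i^{k_0}-1|$, and suppose $Z\le\frac12$. Then $E_i>0$ and $s_i\asymp1+G$. With $a=\Delta x/x$, the Newton equation is
$$\Delta s/s=\chi-a,\qquad \chi_i=-\frac{\gamma E_i}{1+E_i}=-\frac{\gamma G}{1+G}+O(\gamma ZT).$$
Let $\mathcal R={\rm span}(e,d_j)$ for a block, and $\mathcal R=\mathbb R$ for a single. By (5)–(8),
$$s\in\mathcal R+O(\epsilon+\alpha(1+G)),\qquad \Delta s\in\mathcal R+O(\alpha(1+G)),\qquad xa\in\mathcal R^\perp+O(\alpha).$$
Therefore $sa/(1+G)\in\mathcal R+O(B)$, where $B=\gamma(Z+\epsilon)T+\alpha$. Taking the inner product with $xa$ gives $\|a\|^2=O(B\|a\|+B^2)$, so $a=O(B)$. In a predictor this is $O(\alpha)$.

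The new product, divided by the old $\tau\mu$, is
$$1+(1-\gamma)E_i-\gamma a_iE_i-(1+E_i)a_i^2.$$
Without the last two terms, $|E_i/G-1|$ would not increase. Since $\alpha=O(G)$, those terms are $G\cdot O((Z+\epsilon)T+\alpha)$. Thus
$$Z^{\rm new}\le Z+O((Z+\epsilon)T+\alpha).$$
Since $\sum T=O(1)$ and $K\alpha\le\eta$, iterating gives $Z=O(\epsilon)$. For small $\eta$ the assumption $Z\le\frac12$ therefore persists. ∎

### 3.2 The first iteration

In the first predictor every block and single takes a free step, and $\bar s_0$ is defined by (11). In the first corrector, the singles and the blocks $j\ge3$ take free steps.

**Lemma 3.3.** *At time $\bar0$, up to errors $O(\eta^2)$, the pair $(x,s)$ equals*

- *$(1-U,1+U)$ at the hub,*
- *$(1,\,2\ell_\diamond-\ell_\diamond^2)$ at $\diamond$,*
- *$(\hat x,\hat s)$ on block 1,*
- *$(1,1)$ at every other variable.*

*At that time, for $j\ge2$,*
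$$y_j=\eta^2(1+\tau-\hat\kappa U)+O(\eta^3),\qquad z_j=O(\eta^3).\tag{16}$$
*At time 1 we have $x_\diamond\asymp1$ and $s_\diamond=2R(\Gamma(\ell_\diamond-1)+O(\eta))$. The fillers and the blocks $j\ge3$ then have $x_i=1+O(\eta^2)$ and $-\delta_i=\eta(1/\tau-1)+O(\eta^2)$.*

*Proof.* Equation (11) reads $s^0\bar x+x^0\bar s=(2-(1-\tau)\eta^2)e$. Together with (8), it gives the values at the hub and the singles. On block 1 the free step is an $O(\eta^2)$ perturbation of (13). On a block $j\ge2$ it gives
$$(\bar x_{[j]}-\nu e)+y_je+z_jd_j+r_j=(1+\tau)\eta^2e.$$
Take inner products with $e$ and $d_j$, and use (5), (6) and $d_j^Te=\theta_j$. This yields (16) and the stated values.

In the corrector, (12) gives $s_\diamond$ directly, because $\tau\rho=2R$. For a filler or a block $j\ge3$, the right side of (12) is $-(1-\eta)(1-\tau)e+O(\eta^2)$. The right sides of (5), (6) and (8) change by $O(\eta^2)$. Since $e\in\mathcal R$, the solution is $\Delta x=O(\eta^2)$ and $\Delta s=-(1-\eta)(1-\tau)e+O(\eta^2)$. ∎

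### 3.3 The later predictor and corrector steps

The singles take free steps throughout. Lemma 3.2 applies to them from time 1, with $H\asymp\eta$ for fillers and $H\asymp n$ for $\diamond$. Block $j$ passes through the following stages, as far as they fall within the time range. Block 1 begins at stage (c). We omit the block index on $x$ and $s$.

**(a) Up to time $\overline{j-2}$.** The block takes free steps. For $j\ge3$, Lemmas 3.2 and 3.3 show that it ends with negative deficits and $(x,s)=(e,\tau e)+O(\eta)$. Block 2 ends with $(x,s)=(e,e)+O(\eta^2)$.

**(b) Times $j-1$ and $\overline{j-1}$.** Start from $e+u_j$ and $e+u_j+q_j$, respectively. To obtain $x$ and $\bar x$, add the vector of ${\rm span}(e,d_j)$ that makes (5) and (6) hold. This correction is $O(\eta)$. Define $s$ by (12) and $\bar s$ by (11), and put $y_j=z_j=0$ at both times. Then
$$s=\tau(e-\Omega_ju_j)+O(\eta),\qquad \bar s=s\Big(e-\frac{q_j}{e+u_j}\Big)+O(\eta).$$
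The deficits are therefore
$$\delta=D_j(u_j,0)+O(\eta),\qquad \bar\delta=D_j(u_j,q_j)+O(\eta).\tag{17}$$

**(c) Time $j$.** Put $y_j=RY_j/V_j$ and $z_j=0$, and define $s$ by (7). Then $s=y_j(e+O(\alpha))$. On $I$ put
$$x_i=\tau\mu_j\omega_{ji}/s_i\asymp1/n.$$
On $I_0$ give $x_i$ the common value that satisfies (5). This value is $2V_j+O(\eta)$.

**(d) Time $\bar j$.** Put $\bar z_j=v_jy_j$. Define $\bar s$ by (7) and $\bar x$ by (11), choosing $\bar y_j$ so that (5) holds. This last condition has the form
$$(\bar y_j-y_j)\sum_ix_i/s_i=O(\alpha),$$
so $\bar y_j-y_j=O(\alpha n)$. On $I_0$ the relative changes are $O(\alpha)$. On $I$ we get
$$\bar s_i=s_i(1+v_jd_{ji}+O(\alpha)),\qquad \bar x_i=x_i(1-v_jd_{ji}+O(\alpha\sqrt n)).$$
Hence
$$\delta_i=1-\omega_{ji},\qquad \bar\delta_i=1-\omega_{ji}(1-v_j^2\hat d_{ji}^2)+O(\eta)\qquad(i\in I).\tag{18}$$

**(e) Time $j+1$.** Again put $y_j=RY_j/V_j$ and $z_j=0$, and define $s$ by (7). On $I_0$ define $x_i$ by (12). That equation reads $x_i/\bar x_i+s_i/\bar s_i=\frac32+O(1/n)$, so $x_i=V_j+O(\eta)$. On $I_+$ and $I_-$ give $x_i$ the two common values that satisfy (5) and (6). Then $x_i=V_j\xi_{ji}+O(\eta)$ on $I$.

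**(f) Afterwards.** The block takes free steps. Lemma 3.2 applies with $k_0=j+1$, $H\asymp n$ and $\epsilon=\sqrt\eta$.

For $k\ge1$, let $M_k$ consist of the variables of block $k$ indexed by $I$, together with all variables of block $k+1$.

**Lemma 3.4.** *All the values constructed are positive. At every time,*
$$x_{[j]}=O(1),\qquad s_{[j]},\,y_j,\,z_j=O(W_j),\qquad y_j\ge-O(1).$$
*In predictor $k\ge1$, the following hold.*

1. *Every $i\in M_k$ has $-\Delta x_i\Delta s_i\asymp1$ and $\bar\delta_i>0$.*
2. *Every other variable, apart from the hub, has negative deficit at both ends. Its $x_i$ and $s_i$ change by a relative amount $O(\alpha)$.*
3. *We have $\Delta z_k\asymp n$. All other changes $\Delta y_j,\Delta z_j$ are $O(\alpha W_j)$.*

*Proof.* At time $\bar0$ use Lemma 3.3. In stages (b)–(e) the claims follow from the displayed formulas and Lemma 3.1. Elsewhere Lemma 3.2 gives $s_i\asymp W_j$ on block $j$, together with claim 2. The bounds on $y_j,z_j$ and their changes then follow from (7). For the lower bound on $y_j$, read (7) at an index in $I_0$. ∎

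### 3.4 Closing the construction

We now compute the remaining entries of $A$, the run of the hub, and a new environment $\mathcal E'$, whose entries carry primes.

**The vectors $f_j,h_j$.** Define them so that (7), with $r_j$ given by (10), holds at times $j-1$ and $\overline{j-1}$. At the first of these times, $y_{j-1}\asymp n$ and $z_{j-1}=0$. At the second, $\bar z_{j-1}\asymp n$. So $f_j$ and $h_j$ are uniquely determined and are $O(1)$. Moreover, over predictor $j-1$,
$$\bar z_{j-1}h_j/R=\Delta s_{[j]}+O(\alpha).\tag{19}$$

**The interactions.** Define $p_j',r_j'$ by (10). Then $p_j'=O(1/n)$. At the times when $r_j$ belongs to the environment we have $W_{j-1}\le W_j$, so $r_j'=O(W_j/n)$.

**The numbers $\theta_j',\pi_j'$.** They are zero for $j=K+1$. For $j\le K$, define them by requiring
$$\nu\theta_j'+(1-x_0)\pi_j'=\Pi:=d_j^Tx_{[j]}-p'_{j2}$$
at the two times $j$ and $\bar j$. At both times $\Pi=O(1/n)$. By stage (d), (19) and Lemma 3.4,
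$$\bar z_j\,\Delta\Pi=\sum_{i\in M_j}\Delta x_i\Delta s_i+O(\alpha)\asymp-1.$$
Subtracting the two equations gives $\alpha\nu_j\theta_j'+\pi_j'\Delta x_0=-\Delta\Pi\asymp1/n$. Since $|\Delta x_0|\le\eta\alpha$, the system is nonsingular and
$$\theta_j'\asymp\eta^4,\qquad-\pi_j'\asymp\eta^4.\tag{20}$$

**The hub.** From time 1 on, define $s_0$ by (9) with $\pi_j'$ in place of $\pi_j$. At times $k$ and $\bar k$, the term $m\kappa_ky_k$ is at least a constant times $\eta^2n$. By Lemma 3.4 and (20), the negative terms total $O(\eta^4n)$. Also, over predictor $k$,
$$\Delta s_0=\pi_k'\bar z_k+O(\alpha n).$$
Thus, with $v=\Delta s_0/s_0$ for that predictor and suitable positive constants $C_1,C_2$,
$$C_1\eta^2n\le s_0,\bar s_0\le C_2n,\qquad C_1\eta^4\le|v|\le C_2\eta^2.\tag{21}$$

We define $x_0'$ backwards in time, beginning with deficit zero at $\bar K$. Suppose the deficit at $\bar k$ lies in $[0,n^{-1/2}]$. For a variable with negative deficit at time $k$, equation (11) is
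$$x_0's_0(1-v-\alpha)=s_0\bar x_0'-\alpha\tau\mu_k.$$
Use this to define $x_0'$ at time $k$. By (21), for large $n$,
$$\omega:=\frac{x_0's_0}{\tau\mu_k}=\frac1{1-v^2}+O(n^{-1/2})>1.$$
So the deficit is indeed negative, and (11) holds.

If $k\ge2$, let $\varrho$ be the ratio of $s_0$ at time $k$ to $s_0$ at time $\overline{k-1}$. Equation (12) holds if the deficit at $\overline{k-1}$ is
$$\frac{\omega/\varrho+\varrho-2}{\rho/2+\varrho-2}.$$
This number is positive because $\omega>1$, and it is $O(\eta^{-2}/n)$ by (21). It defines $x_0'$ at $\overline{k-1}$, and the recursion continues down to time 1. Throughout,
$$0<x_0'=O(1/(\eta^2n))=O(\eta^2\alpha).$$
The trial run uses these values at the hub.

**The gap.** Let $\mu_1'$ be $x^Ts/n$ at time $\bar0$. For $k\ge1$ put
$$\frac{\mu_{k+1}'}{\mu_k'}=1-(1-\tau)\alpha+\frac{\alpha(\sqrt n-1)\beta\tau}{2n}+\frac{\Delta x^T\Delta s}{n\mu_k},\tag{22}$$
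where the changes are those of predictor $k$.

**Lemma 3.5.** *$\mathcal E'$ is an environment, and it depends continuously on $(\zeta,\mathcal E)$.*

*Proof.* Since $1/n=\eta^4\alpha$, the estimates above give the required bounds on $p',r',\theta',\pi'$ and $x_0'$ for small $\eta$.

By Lemma 3.3, the first predictor has $\Delta x^T\Delta s=O(\eta^4n)$. Hence $\mu_1'=1-(1-\tau)\eta^2+O(\eta^4)$, which lies in $[1-\eta^2,1]$.

By Lemma 3.4 and (21), every later predictor has $\Delta x^T\Delta s=O(1+n\alpha^2)=O(1)$. So (22) equals $1-(1-\tau)\alpha+O(\eta^4\alpha)$, which lies in $[1-\alpha,1-\alpha/2]$.

Every quantity was obtained from a continuous formula or a nonsingular linear system with continuous data. ∎

**Lemma 3.6.** *For some $(\zeta,\mathcal E)$, the trial run satisfies (5)–(12) and has $\mu=x^Ts/n$ at every time. Its total deficit is $\beta$ at times $\bar0,\dots,\bar K$, and $\beta/2$ at times $1,\dots,K$.*

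*Proof.* If $\mathcal E'=\mathcal E$, the construction gives all of (5)–(12) except the equations in items 1–5 below. Item 6 adds the conditions on the total deficit. We show that, for any $(\zeta,\mathcal E)$, each of these conditions agrees with an equation of the limit system up to $O(\eta)$, after division by a nonzero continuous factor.

1. Equation (12) on block 1 in the first corrector. After division by $2R$ it reads $S\hat x/2=e-\hat x\hat s/\tau+O(\eta)$. This gives (S1).
2. Equation (12) at the hub in the first corrector. It reads $(1-U)s_0/(2R)=\Gamma(U)+O(\eta)$, with $s_0$ taken at time 1. By (9) and Lemma 3.3,
$$s_0/(2R)=g_\diamond\Gamma(\ell_\diamond-1)+m\kappa_1S/2+O(\eta).$$
This gives (S3).
3. Equation (9) at time $\bar0$. Divide it by $Km\eta^4$. By (16), this gives (S4).
4. Equation (12) on block $k+1$ from $\bar k$ to $k+1$, for $1\le k<K$. After division by $R$ it reads $Y_{k+1}\bar x=\bar\delta+O(\eta)$. By (17), this gives (L1).
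5. The same equation on the indices $I$ of block $k$. By stages (d) and (e), division by $R$ gives $Y_k\xi_{ki}(1+v_k\hat d_{ki})=\bar\delta_i+O(\eta)$. By (18), this gives (L2).
6. The conditions on the total deficit at times $\bar0$, $\bar k$ and $k$. Use Lemmas 3.3 and 3.4, (17), (18) and the bounds on the deficit of the hub. These conditions give (S2), (L3) and (L4).

Let $F(\zeta,\mathcal E)$ collect these normalized residuals. For $k=K$, items 4 and 5 do not occur, and we let the corresponding components of $F$ equal those of $F^0$. Then $F$ is continuous and $\|F-F^0\|_\infty=O(\eta)$.

Each component of $F^0$ depends on $O(1)$ variables, and has bounded second derivatives near $\zeta^*$ by Lemma 3.1. Hence
$$F(\zeta,\mathcal E)=J(\zeta-\zeta^*)+O(\eta)$$
in the maximum norm. So $\zeta-J^{-1}F(\zeta,\mathcal E)$ lies within $O(\eta)\le\sqrt\eta$ of $\zeta^*$. By Lemma 3.5,
$$(\zeta,\mathcal E)\mapsto(\zeta-J^{-1}F(\zeta,\mathcal E),\ \mathcal E')$$
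is a continuous self-map of a finite-dimensional compact convex set. Brouwer's theorem gives a fixed point, where $F=0$ and $\mathcal E'=\mathcal E$.

It remains to check that $\mu=x^Ts/n$. This holds at times $0$ and $\bar0$, and we proceed by induction. A corrector begins with total deficit $\beta$, so the right side of (12) sums to zero. Its endpoints have the same residuals, so $\Delta x^T\Delta s=0$. It therefore preserves $x^Ts$. A later predictor begins with total deficit $\beta/2$, and summing (11) gives exactly (22). ∎

## 4 Complexity Bounds

**Theorem 4.1.** *Let $0<\tau\le\frac14$, $0<\beta\le\frac12$ and $0<\vartheta<1$. There are $c_0>0$ and $n_0$ with the following property. For each $n\ge n_0$ there is an LP with $n$ variables and real data such that:*

1. *$A$ has full row rank and $O(n)$ nonzero entries, $c=0$, and both the primal and the dual are strictly feasible.*
2. *There is an optimal pair with $\|x^*\|+\|s^*\|=1$.*
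3. *Algorithm 1, run in exact arithmetic from the corresponding start (3), satisfies*
$$\mu_k\ge\vartheta\mu_0\quad\text{and}\quad\nu_k\ge\vartheta\qquad\text{for all }k\le c_0n.$$

*In particular, it needs more than $c_0n$ iterations for every $\varepsilon<\vartheta$.*

*Proof.* Take the LP and the run of Lemma 3.6, with $2\eta\le1-\vartheta$. By (5)–(12) and uniqueness of the Newton directions, each step of the run follows the direction (1) or (2), with size $\alpha_k$ or $\gamma_k$. We have $\alpha^{\rm gap}=1$ by Lemma 2.1. The bounds on the environment give $\mu_{k+1}\ge(1-\alpha_k)\mu_k$, so $\alpha_k\le\alpha^{\rm safe}$. Each predicted point has total deficit $\beta$, so the corrector is called.

We next show that no longer step is admissible. Fix one step, and put $\beta'=\beta$ for a predictor and $\beta'=\beta/2$ for a corrector. Let $\mathcal D$ be the set of variables with positive deficit at its end, so that $|\mathcal D|=O(1)$. Let $\tilde\mu(t)$ be the value of $\mu$ at $(x+t\Delta x,s+t\Delta s)$, and define
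$$\phi(t)=\sum_{i\in\mathcal D}\big[\tau\tilde\mu(t)-(x_i+t\Delta x_i)(s_i+t\Delta s_i)\big]-\beta'\tau\tilde\mu(t).$$
A point with $\phi(t)>0$ lies outside $\mathcal N_1(\tau,\beta')$. Since $\phi$ is quadratic and $\phi(1)=0$,
$$\phi(t)=(t-1)(Qt-\phi(0)),\qquad Q=-\sum_{i\in\mathcal D}\Delta x_i\Delta s_i+(|\mathcal D|-\beta')\tau\frac{\Delta x^T\Delta s}{n}.$$

In a predictor, $\phi(0)<0$. The first term of $Q$ is bounded below by a positive constant, by Lemmas 3.3 and 3.4 and (21). The second term is $O(\eta^4)$. So $Q>0$.

In the corrector ending at time $k$, the variables of block $k$ indexed by $I$ have $-\Delta x_i\asymp1$ and $\Delta s_i\asymp n$. The other members of $\mathcal D$ change by $O(1)$. So $Q\asymp n$, while $\phi(0)\le1$.

In both cases $\phi(t)>0$ for all $t>1$. The run is therefore that of Algorithm 1. For $k\le K+1$,
$$\mu_k\ge\nu_k\ge1-\eta^2-K\alpha\ge1-2\eta\ge\vartheta,$$
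so we may take $c_0=\eta^5$.

For strict primal feasibility, put $\nu=0$ and $x_0=\frac12$ in (5), (6), (8) and (10). Each single equals $g_i/2>0$. Solve for the blocks backwards from $j=K+1$, taking $x_{[j]}\in{\rm span}(e,d_j)$. This gives $x_{[j]}=\frac12\kappa_j(e+O(\sqrt\eta))>0$.

For strict dual feasibility, add the rows of all singles and the first rows of all blocks. The sum is a positive vector in the range of $A^T$.

Finally, rescale the columns as in Section 2.4, so that $x^0=s^0=e$. ∎

The next theorem shows that the infeasible start is necessary for this behavior. Its proof is the argument of Ai and Zhang [6], applied to Algorithm 1.

**Theorem 4.2.** *From a feasible point of $\mathcal N_1(\tau,\beta/2)$, Algorithm 1 stops after at most $\lceil\frac{16}{11}\sqrt{n/(\beta\tau)}\,\log\varepsilon^{-1}\rceil$ iterations.*

*Proof.* Here $\Delta x_a^T\Delta s_a=0$. By (4), $(1-t)\mu\le\mu(t)\le(1-\frac{11}{16}t)\mu$ on $[0,1]$, so $\alpha^{\rm safe}=1$.

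Let $t\le\sqrt{\beta\tau/n}$. Then $\mu(t)\ge\frac58\mu$. Each linearized product is at least $\min\{x_is_i,\tau\mu\}$, so these products have total deficit at most $\beta/2$ relative to $\mu(t)$. By (4), the negative second-order terms have $l_1$-norm at most
$$\tfrac5{16}\beta\tau\mu\le\tfrac12\beta\tau\mu(t).$$
So every such step is admissible, with positivity following by continuity. Hence $\mu_{k+1}\le(1-\frac{11}{16}\sqrt{\beta\tau/n})\mu_k$. ∎

The programs of Theorem 4.1 are strictly feasible, so they have central points, and Theorem 4.2 applies to those same programs.

**Remark.** Lemma 3.20 of [8] states that every corrector step in $[1/\rho,1]$ is admissible. In our example, for $1\le k<K$, no step larger than $\frac12$ is admissible. This does not affect the upper bound in [8, Theorem 4.1]. That bound needs only one admissible corrector step, which Lemma 2.1 supplies.

## 5 Conclusion

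Together with the upper bound of [8], Theorem 4.1 shows that Algorithm 1 with the start (3) has worst-case iteration count $\Theta(n)$, for fixed $\tau$, $\beta$ and $\varepsilon\in(0,1)$. No analysis can replace the factor $n$ by $o(n)$, although a feasible start gives $O(\sqrt n)$.

The lower bound concerns the dependence on $n$. It does not show that the full product $n\log\varepsilon^{-1}$ is attained as $\varepsilon\to0$. The examples are finely tuned and rely on the largest-step rule of the corrector, so they do not exclude a better bound under a different rule.
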